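# Adaptive Clustering with Faulty Centers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In faulty $k$-clustering, introduced by Fox, Huang, and Raichel, $k$ centers are selected from $n$ points in a metric space, and each is open independently with a given probability. We study the version where the status of each center is revealed before the next is selected. Our policies make $k$ selections and are compared with the best adaptive policy making $k$ selections. We assume that having no open center costs at least as much as any other outcome.

For $k$-center with arbitrary probabilities we give a $9.5$-approximation in $O(k^2n)$ time. For equal probabilities we give a $3$-approximation for $k$-center, and constant factor approximations for $k$-median and $k$-means. These guarantees hold at every quantile of the cost. With arbitrary probabilities, however, $k$-median and $k$-means are NP-hard to approximate within $n^{1-\varepsilon}$, even on a line. (The hard instances have exponentially large spread and exponentially small failure probabilities.) This is nearly tight, as our $k$-center policy is an $O(n)$-approximation for both.

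**Keywords and phrases** clustering, approximation, stochastic probing, adaptivity, hardness of approximation

## 1 Introduction

Most work on clustering under uncertainty places the uncertainty on the clients. Fox, Huang, and Raichel [5] placed it on the centers instead. In their *Faulty $k$-Clustering* problem, each selected center is open with its own probability, and the goal is to minimize the expected $k$-center, $k$-median, or $k$-means cost of the open centers. All $k$ centers are fixed before anything is learned about them.

Often, though, a center fails when we try to establish it: a well comes up dry, or a permit is refused. Someone who can pay for $k$ attempts will look at each outcome before choosing the next site. In this paper we ask how well such a sequence of attempts can be planned, and call this the *Adaptive Faulty $k$-Clustering* problem. Adaptivity can reduce the expected cost by a factor exponential in $k$, so even an optimal fixed set of centers may be a poor solution. To our knowledge the problem has not been studied before.

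The answer separates the three objectives sharply. Adaptive $k$-center always has a constant factor approximation. So do $k$-median and $k$-means when all centers are equally reliable. For arbitrary probabilities, unless P = NP, they admit essentially no better guarantee than the one obtained by solving $k-$center instead.

### Related Work

Without failures, the greedy algorithm of Gonzalez [8] is a $2$-approximation for $k$-center, and any better factor is NP-hard [11]. The algorithm orders the points so that every prefix is a good solution of its size. Mettu and Plaxton [13] gave such orderings for $k$-median and $k$-means.

Previous algorithms for faulty centers fix the centers in advance. Fox *et al.* [5] gave an $O(8^kkn)$ time $5$-approximation for Faulty $k$-Center in general metrics, and fixed parameter approximation schemes for all three objectives in $\mathbb{R}^d$. Byrka *et al.* [2] gave a constant factor approximation for a weighted form of $k$-median which models equal failure probabilities. Site dependent failures are also studied in operations research [4]. Uncertain clients were considered by Cormode and McGregor [3], and by Guha and Munagala [9], who allow the client locations to be probed.

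Our problem is one of stochastic probing. Submodular maximization has constant factor approximations in this setting [1], but approximating the reduction in cost says little about the cost that remains. Singla [14] approximates facility location when probes have prices, rather than a hard budget. Under a hard budget, Goel *et al.* [7] and Wang *et al.* [16] minimize objectives such as the smallest probed value or the weight of a matroid basis, the latter paper against the optimal adaptive policy. Their algorithms exceed the budget by a non-constant factor. In [16] one cause is that different cost thresholds are handled by different probes.

### 1.1 Preliminaries

We use the notation of [5]. Let $P$ be a set of $n$ points in a metric space, and let $1\le k\le n$. Write $||p-R||$ for the distance from $p$ to a set $R$, with $||p-\emptyset||=\infty$, and $B(p,r)$ for the points of $P$ at distance at most $r$ from $p$. The $k$-center, $k$-median, and $k$-means costs of a non-empty set $R\subseteq P$ are

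$$f_P(R)=\max_{p\in P}||p-R||,\qquad g_P(R)=\sum_{p\in P}||p-R||,\qquad h_P(R)=\sum_{p\in P}||p-R||^2 .$$

Each point $p$ is independently *open* with a given probability $prob(p)$, and *closed* with probability $fail(p)=1-prob(p)$. Closed points remain clients.

▶ **Definition 1.** *A* policy *$\pi$ selects $k$ distinct points of $P$ one at a time, learning after each selection whether that point is open. We write $R(\pi)$ for the set of selected points which are open. Selecting a closed point is a* failure*.*

A deterministic policy is a complete binary decision tree of depth $k$. A randomized policy is a mixture of these, so it suffices to compare against deterministic ones. A policy runs in polynomial time if its next selection can be computed in polynomial time from the input and the outcomes so far.

▶ **Problem 2** (Adaptive Faulty $k$-Center, $k$-Median, and $k$-Means). *Given $P$, the probabilities, and $k$, find a policy $\pi$ minimizing $E[c(R(\pi))]$, where $c$ is $f_P$, $g_P$, or $h_P$, respectively.*

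▶ Remark 3. As in [5], a value must be specified for $c(\emptyset)$. Throughout, it may be any finite value that is at least the cost of every non-empty subset of $P$.

Our algorithms satisfy a stronger guarantee than Problem 2 requires.

▶ **Definition 4.** *A policy $\sigma$ is* $\alpha$-dominant *for $c$ if for every policy $\pi$ and every $r>0$,*
$$\Pr[c(R(\sigma))\le \alpha r]\ \ge\ \Pr[c(R(\pi))\le r].$$

Integrating the complementary probabilities over $r$ shows that an $\alpha$-dominant policy is an $\alpha$-approximation.

▶ **Observation 5.** *For $k$-center on a line, with all probabilities $1/2$, the best fixed set can cost $2^{\Omega(k)}$ times as much as the best policy.*

**Proof.** Take two groups of $k$ points at distance $1$ from each other, each of diameter at most $2^{-k}$, and set $f_P(\emptyset)=2$. A fixed set has at most $k/2$ points in some group, so its expected cost is at least $2^{-k/2}$. A policy can select in the first group until a center opens, and then move to the second. It misses a group with probability $(k+1)2^{-k}$, so its expected cost is $O(k2^{-k})$. ◀

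### 1.2 Our Contribution

The table lists our approximation factors. All upper bounds are for general metrics, hold in the sense of Definition 4, and are achieved by deterministic polynomial time policies.

| | Equal probabilities | Arbitrary probabilities |
|---|---|---|
| $k$-center | $3$ (Theorem 7) | $9.5$ (Theorem 11) |
| $k$-median, $k$-means | $O(1)$ (Theorem 7) | $O(n)$ (Theorem 11); $n^{1-\varepsilon}$ is NP-hard (Theorem 15) |

The expected cost can be governed by very unlikely outcomes, so a single wasted selection can increase it by an unbounded factor. For equal probabilities we control these outcomes by comparing the leaves of two decision trees, using an inequality from extremal set theory. For $k$-center with arbitrary probabilities, we show that one selection can always serve all distance scales at once. For $k$-median and $k$-means the scales can conflict, and the conflicts encode satisfiability.

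## 2 Equal Probabilities

In this section every point is open with the same probability $v$. We use the skew Bollobás inequality of Frankl [6] and Kalai [12]. It states that if $(O_1,F_1),\dots,(O_m,F_m)$ are pairs of sets with $|O_i|=a$, $|F_i|=b$, $O_i\cap F_i=\emptyset$, and $O_i\cap F_j\ne\emptyset$ for all $i<j$, then $m\le\binom{a+b}{a}$.

The following lemma reduces dominance to a condition involving no probabilities.

▶ **Lemma 6.** *Suppose all probabilities are equal, and let $\sigma$ be a deterministic policy. Suppose that for each leaf of $\sigma$, with open set $O$ and closed set $F$, we have $c(O)\le\alpha\, c(Q)$ for every $Q\subseteq P\setminus F$ with $|Q|=|O|$. Then $\sigma$ is $\alpha$-dominant for $c$.*

**Proof.** Fix a deterministic policy $\pi$, a value $r>0$, and $w\in\{0,\dots,k\}$. Consider only leaves with exactly $w$ open centers. List first the leaves of $\pi$ of cost at most $r$, and then the leaves of $\sigma$ of cost greater than $\alpha r$. Within each tree use depth first order, visiting open branches first. Let $O_i$ and $F_i$ be the open and closed sets of the $i$th leaf listed.

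Let $i<j$. If the two leaves are in the same tree, then the point at which their paths diverge lies in $O_i\cap F_j$. Otherwise leaf $i$ belongs to $\pi$ and leaf $j$ to $\sigma$. In that case $O_i\cap F_j=\emptyset$ would give $c(O_j)\le\alpha c(O_i)\le\alpha r$, a contradiction.

Hence the list has at most $\binom kw$ leaves, each of probability $v^w(1-v)^{k-w}$. Summing over $w$ gives
$$\Pr[c(R(\pi))\le r]+\Pr[c(R(\sigma))>\alpha r]\le 1. \qquad ◀$$

An ordering $u_1,\dots,u_n$ of $P$ is *$\gamma$-incremental* for $c$ if $c(\{u_1,\dots,u_w\})\le\gamma\,c(Q)$ for all $w\ge1$ and all $Q\subseteq P$ of size $w$. Such orderings can be computed in polynomial time, with $\gamma=2$ for $f_P$ [8], and with $\gamma=O(1)$ for each of $g_P$ and $h_P$ [13].

▶ **Theorem 7.** *Suppose all probabilities are equal. In any metric space, there are deterministic polynomial time policies which are $3$-dominant for $k$-center, $O(1)$-dominant for $k$-median, and $O(1)$-dominant for $k$-means, respectively.*

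**Proof.** Compute a $\gamma$-incremental ordering for the objective. At any time, the *candidate* of $u_i$ is its nearest point among those not known to be closed, with ties broken by a fixed order. Call $u_i$ *settled* if its candidate is known to be open. The policy always selects the candidate of the first unsettled point. Such a point exists, since an unselected point is its own candidate.

Settled points stay settled, and each open selection settles the first unsettled point. Thus at a leaf with open set $O$ of size $w$ and closed set $F$, all of $U=\{u_1,\dots,u_w\}$ is settled.

We verify the condition of Lemma 6, which is trivial if $w=0$. Let $Q\subseteq P\setminus F$ have size $w\ge 1$. For $p\in P$, let $u$ be its nearest point in $U$. Since $u$ is settled, $||u-O||\le||u-Q||$. Therefore
$$||p-O||\le||p-U||+||u-Q||\le 2||p-U||+||p-Q||.$$
For $k$-center, the first inequality gives $f_P(O)\le f_P(U)+f_P(Q)\le3f_P(Q)$. The second gives $g_P(O)\le(2\gamma+1)g_P(Q)$ for $k$-median. By the triangle inequality in $\ell_2$, it also gives $h_P(O)\le(2\sqrt\gamma+1)^2h_P(Q)$ for $k$-means. ◀

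## 3 k-Center with Arbitrary Probabilities

With arbitrary probabilities, a policy must weigh the reliability of a point against its position. Following Hochbaum and Shmoys [10], we bound the optimum using disjoint balls, each of which must receive a center. We first analyze the task of hitting disjoint sets, and then give a selection rule which handles all radii together.

### 3.1 Hitting Disjoint Sets

Order $P$ by decreasing probability, breaking ties in a fixed way. The *best* point of a set is its first point in this order. For $B\subseteq P$, let $T(B)$ be the position within $B$ of its first open point, or $\infty$ if there is none. For an indexed family $\mathcal B$ of pairwise disjoint, possibly empty, sets and an integer $t\ge0$, define
$$W_t(\mathcal B)=\Pr\Big[\sum_{B\in\mathcal B}T(B)\le t\Big].$$

The next lemma is the partition matroid case of a result of Wang *et al.* [16] on adaptive greedy probing. We include a short proof.

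▶ **Lemma 8.** *For any policy $\pi$, the probability that $R(\pi)$ meets every set of $\mathcal B$ is at most $W_k(\mathcal B)$.*

**Proof.** Draw independent uniform variables $U_B\in(0,1)$ for $B\in\mathcal B$. While $B$ has no open center, declare a selection in $B$ open exactly when the product of the failure probabilities of the selections in $B$, including the current one, is less than $U_B$. Use fresh coins for all other selections. This gives each selection the correct conditional probability of being open.

To hit $B$, the policy needs at least $j$ selections in $B$, where $j$ is least such that the $j$ smallest failure probabilities in $B$ have product less than $U_B$. These values $j$ are independent for different sets, and each is distributed as the corresponding $T(B)$. ◀

Our policy will sometimes work on a set by selecting a point outside it. That point may even belong to another set of the family. The next lemma shows this is harmless, provided an open outcome disposes of both sets.

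▶ **Lemma 9.** *Let $B\in\mathcal B$, and let $x\in P$ satisfy $prob(x)\ge prob(z)$ for all $z\in B$. Let $\mathcal B^+$ be $\mathcal B$ without $B$ and without the set containing $x$, if any. Let $\mathcal B^-$ be $\mathcal B$ with the point $x$ deleted from its set, if any. Then for $t\ge1$,*
$$W_t(\mathcal B)\le prob(x)\,W_{t-1}(\mathcal B^+)+fail(x)\,W_{t-1}(\mathcal B^-).$$

**Proof.** If $x\in B$, we may assume $x$ is the first point of $B$, as tie breaking does not affect the distribution of $T(B)$. Conditioning on the status of $x$ then gives equality.

Suppose $x\notin B$, and let $G(j)=\Pr[T(B)\le j]$. Every point of $B$ has failure probability at least $fail(x)$, so $1-G(j)\ge fail(x)(1-G(j-1))$ for $j\ge1$. Hence for all $j$,
$$G(j)\le prob(x)\,\mathbf 1[j\ge1]+fail(x)\,G(j-1).\tag{1}$$

Let $B'$ be the set of $\mathcal B$ containing $x$, if there is one. Condition on the status of all points outside $B\cup\{x\}$. This fixes $a=\sum_{A\in\mathcal B^+}T(A)$ and $b=T(B'\setminus\{x\})$, where we put $b=0$ if $B'$ does not exist. It suffices to bound the conditional probability that $\sum_{A\in\mathcal B}T(A)\le t$ by
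$$prob(x)\,\mathbf 1[a\le t-1]+fail(x)\,G(t-1-a-b),\tag{2}$$
since the expectation of (2) is the right hand side of the lemma.

First suppose $B'$ exists and all its points preceding $x$ are closed. If $x$ is open the sum is at least $a+1$, and if $x$ is closed the sum is $a+b+1+T(B)$. This gives (2). In the remaining case the sum is $a+b+T(B)$ whatever the status of $x$. The conditional probability is then $G(t-a-b)$, which is at most (2) by (1). ◀

### 3.2 One Selection for All Scales

Let $u_1,\dots,u_n$ be the ordering of Gonzalez, in which each point is furthest from its predecessors. Let $\delta(u_i)$ be the distance from $u_i$ to its predecessors, with $\delta(u_1)=\infty$. For $r>0$ define the prefix
$$Y_r=\{u_i:\delta(u_i)>2r\}.$$
The balls $B(y,r)$ with $y\in Y_r$ are disjoint, every point of $P$ is within $2r$ of $Y_r$, and $Y_r$ grows as $r$ decreases.

Let $r_{min}=\delta(u_{k+1})/2$, or $r_{min}=0$ if $k=n$. If $r<r_{min}$ there are more than $k$ of these balls, so no $k$ centers achieve radius $r$. If $r\ge r_{min}$ then $Y_r\subseteq\{u_1,\dots,u_k\}$. Thus we only need the first $k+1$ points of the ordering, which take $O(kn)$ time to compute.

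At a given moment, let $X$ be the set of unselected points and $R$ the set of open centers. We use the following terms for a scale $r>0$.

- A point $y\in Y_r$ is *pending* if $||y-R||>7.5r$.
- The scale $r$ is *active* if $r\ge r_{min}$, some point is pending, and $B(y,r)\cap X\neq\emptyset$ for every pending $y$.
- A point $x\in X$ is *good* if there is a pending $y$ such that $||x-y||\le7.5r$ and $prob(x)\ge prob(z)$ for all $z\in B(y,r)\cap X$.

We find a good point by descending through shrinking balls, in the spirit of Mettu and Plaxton [13].

▶ **Lemma 10.** *In $O(kn)$ time one can find a point $x\in X$ which is good at every active scale.*

**Proof.** If $R=\emptyset$ then all of $Y_r$ is pending, and the best point of $X$ works. Otherwise let
$$r_0=\max_{i\le k}\ \min\{\delta(u_i)/2,\ ||u_i-R||/7.5\},$$
and let $y_0$ be a point attaining the maximum. Every active scale is less than $r_0$, and $y_0$ is pending at every scale less than $r_0$. So if $r_0\le r_{min}$ or $B(y_0,r_0)\cap X=\emptyset$, no scale is active and we return any point of $X$.

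Otherwise let $x_0$ be the best point of $B(y_0,r_0)\cap X$. For $i=0,1,\dots$ do the following.

1. Set $r_{i+1}=||x_i-y_i||/3$. If $r_{i+1}\le r_{min}$, return $x=x_i$.
2. Let $y_{i+1}$ be a point of $Y_{r_{i+1}}$ nearest to $x_i$.
3. Let $x_{i+1}$ be the best point of $(B(y_{i+1},r_{i+1})\cap X)\cup\{x_i\}$.

We have $r_1\le r_0/3$. For $i\ge1$ we have $||x_{i-1}-y_i||\le2r_i$, so either
$$x_i=x_{i-1}\ \text{ and }\ r_{i+1}\le 2r_i/3,\qquad\text{or}\qquad 0<||x_i-x_{i-1}||\le3r_i\ \text{ and }\ r_{i+1}\le r_i/3.\tag{3}$$

For the running time, we show that $y_i\ne y_j$ whenever $i<j$. If $x_{j-1}=x_i$ then $||x_{j-1}-y_i||=3r_{i+1}\ge3r_j$. If not, then $x_{j-1}$ is better than $x_i$, so it lies outside $B(y_i,r_i)$, and (3) gives $r_i\ge3r_j$. In both cases $||x_{j-1}-y_i||>2r_j\ge||x_{j-1}-y_j||$. All the $y_i$ lie in $\{u_1,\dots,u_k\}$, so there are at most $k$ iterations, each taking $O(n)$ time.

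For correctness, backward induction using (3) gives $||x_i-x||\le4.5r_{i+1}$, since $3+4.5/3=4.5$. Therefore
$$||y_i-x||\le7.5r_{i+1}.\tag{4}$$
We also have $||y_i-R||\ge7.5r_i$. For $i=0$ this holds by definition, and for $i\ge1$ inequality (4) gives
$$||y_i-R||\ge||y_0-R||-||y_0-x||-||x-y_i||\ge7.5(r_0-r_1-r_{i+1})\ge7.5r_1\ge7.5r_i.$$

Now any active scale $r$ lies in $[r_{i+1},r_i)$ for some $i$. Then $y_i$ belongs to $Y_r$ and is pending, and $||y_i-x||\le7.5r$ by (4). Finally, $x$ is at least as probable as $x_i$, and hence as every point of $B(y_i,r)\cap X$. ◀

▶ **Theorem 11.** *For any metric space and any probabilities, there is a deterministic policy with total running time $O(k^2n)$ which is $9.5$-dominant for $k$-center. The same policy is $9.5n$-dominant for $k$-median and $91n$-dominant for $k$-means.*

**Proof.** Let $\sigma$ make each of its $k$ selections by Lemma 10. We claim that for every policy $\pi$ and every $r>0$,
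$$\Pr[R(\sigma)\ne\emptyset,\ f_P(R(\sigma))\le9.5r]\ \ge\ \Pr[R(\pi)\ne\emptyset,\ f_P(R(\pi))\le r].\tag{5}$$
The right hand side is zero if $r<r_{min}$, so assume $r\ge r_{min}$. After $t$ selections of $\sigma$, let $\mathcal B_t$ be the family of sets $B(y,r)\cap X$ with $y$ pending, and let $M_t=W_{k-t}(\mathcal B_t)$.

We show that $M_t$ does not decrease in expectation. If nothing is pending then $M_t=M_{t+1}=1$. If $\mathcal B_t$ contains an empty set then $M_t=0$. Otherwise $r$ is active, so the selected point $x$ is good, as witnessed by some pending $y$. Apply Lemma 9 with $B=B(y,r)\cap X$. If $x$ is closed then $\mathcal B_{t+1}=\mathcal B_t^-$. If $x$ is open, then $y$ stops being pending, as does any pending point whose ball contains $x$. In that case $\mathcal B_{t+1}$ is a subfamily of $\mathcal B_t^+$, so $M_{t+1}\ge W_{k-t-1}(\mathcal B_t^+)$. Thus the conditional expectation of $M_{t+1}$ is at least $M_t$, and $E[M_k]\ge M_0$.

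A solution of radius at most $r$ meets every set of $\mathcal B_0$. By Lemma 8, $M_0$ is therefore at least the right hand side of (5). On the other hand, $M_k$ is the indicator that nothing is pending at the end, in which case every point is within $2r+7.5r$ of an open center. This proves (5).

In Definition 4, the case $r\ge c(\emptyset)$ is trivial by Remark 3. For smaller $r$, the event $c(R(\pi))\le r$ implies $R(\pi)\ne\emptyset$. The three statements now follow from (5), since $f_P\le g_P\le nf_P$ and $f_P^2\le h_P\le nf_P^2$ on non-empty sets. ◀

## 4 Hardness of k-Median and k-Means

In this section we show that the factor $O(n)$ in Theorem 11 is nearly optimal. We reduce from satisfiability, where each clause has at most three literals and each literal occurs in at most two clauses. This restriction is NP-complete, by Tovey [15] after eliminating pure literals. The two objectives are treated together.

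The basic gadget is a pair of nearby locations, one populous and the other more reliable. The safest way to get a center into the pair is to select in the reliable location. However, a second selection is then needed to serve the populous one. The loss of that selection is felt at a smaller scale, where it forces the safe choice in further gadgets. This carries a choice from variables to literals, and from literals to clauses.

### 4.1 The Instance

Assign each clause, each literal, and each variable its own *level* in $\{1,\dots,L\}$, with clauses lowest and variables highest. Let $\ell^*$ be the highest literal level. The points are grouped into *locations*, and the budget $k$ is the number of locations. Let $N\ge2k$ be a perfect square, to be chosen later, and let $q_\ell=N^{-2\ell}$.

A *light* location has $k$ points and a *heavy* location has $N$ points. A *switch* from level $\ell$ to a lower level $\ell'$ consists of a light location whose points fail with probability $q_\ell$, and a heavy location whose points fail with probability $Nq_\ell$. Its light location is called an *input* of level $\ell'$. The locations are grouped into *sites* as follows.

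- The *anchor* is a site of level $0$. It is one heavy location whose points never fail.
- Each clause has a site of its level $\ell$. It is one heavy location with failure probability $q_\ell$.
- Each literal has one site of its level for every clause containing it. This site is a switch from the literal to that clause.
- Each variable has one site of its level. It consists of two switches, one from the variable to each of its literals.

Each level has at most two sites and at most three inputs, and variable levels have no inputs. Also $L\le k\le n\le kN$.

Define the *separation* $sep(A,A')$ of two distinct locations as follows. If they are in different sites, it is the larger of the two site levels. If they form a switch to level $\ell'$, it is $\ell'$. If they are in different switches of the same variable site, it is $\ell^*$.

Separations inside a site are smaller than the level of the site, so $sep$ satisfies the ultrametric inequality. For $1\le\ell\le L+1$, the relation $sep<\ell$ therefore partitions the locations into classes, called *$\ell$-clusters*. The $1$-clusters are the locations, and there is a single $(L+1)$-cluster.

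Each site of level $\ell\ge1$ is an $\ell$-cluster, and so is each input of level $\ell$. An $\ell$-cluster which is not an input of level $\ell$ is called *essential*. Let $s_\ell$ be $k$ minus the number of $\ell$-clusters, so that a policy with more than $s_\ell$ failures must miss an $\ell$-cluster. For $1\le\ell\le L$ set
$$d_\ell=\begin{cases}q_\ell^{-(s_\ell+1)}&\text{if $\ell$ is a clause level,}\\ q_\ell^{-(s_\ell+1)}/N&\text{otherwise,}\end{cases}$$
and set $d_0=0$. As $s_\ell$ is non-decreasing, $d_\ell\ge Nd_{\ell-1}$. Moreover, $d_1,\dots,d_L$ are positive perfect squares.

Place the locations along a line so that every cluster is consecutive. Spread the points of each location evenly over an interval of length $1/n$. Between consecutive locations $A,A'$ leave a gap of $d_{sep(A,A')}$ for $k$-median, or of its square root for $k$-means. For either objective, serving a point of $A$ from a different location $A'$ costs between $d_{sep(A,A')}$ and $k^2d_{sep(A,A')}$. Serving it from its own location costs at most $1/n$.

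▶ **Observation 12.** *Let $R\subseteq P$ and $1\le\ell\le L$.*

*(a) If $R$ misses an essential $\ell$-cluster, its cost is at least $Nd_\ell$.*

*(b) If $R$ meets every $(\ell+1)$-cluster, its cost is at most $1+k^3Nd_\ell$. If it also meets every essential $\ell$-cluster, its cost is at most $1+4k^3d_\ell$.*

**Proof.** For (a), by Remark 3 we may assume $R\neq\emptyset$. If the missed cluster contains a heavy location, then $N$ points pay at least $d_\ell$ each. Otherwise it is an input of a level above $\ell$, and its points pay at least $d_{\ell+1}\ge Nd_\ell$.

For (b), the first bound follows from $n\le kN$. For the second, the inputs of level $\ell$ contain at most $3k$ points. The cost is thus at most $1+k^2(3kd_\ell+nd_{\ell-1})\le1+4k^3d_\ell$. ◀

### 4.2 From Policies to Assignments

▶ **Lemma 13.** *If a deterministic policy has expected cost less than $N/2$, then a satisfying assignment can be read off from the selections it makes when no failure occurs.*

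**Proof.** Let these selections be $z_1,\dots,z_k$. All failure probabilities are at most $1/N$, so these points are all open with probability at least $1/2$. By Observation 12(a), the sequence must therefore meet every site $S$ of positive level. Let $t(S)$ be the first time it does so.

Let $S$ be a site of level $\ell\ge1$. Call a time $t\le t(S)$ *critical* for $S$ if $z_1,\dots,z_{t-1}$ meet all inputs of level $\ell$. For such a $t$, consider the event that $z_1,\dots,z_{t-1}$ are open, $z_t$ is closed, and the next $s_\ell$ selections in $S$ are closed (or all later ones, if there are fewer). Every point of $S$ fails with probability at least $q_\ell$, so this event has probability at least $fail(z_t)q_\ell^{s_\ell}/2$.

In this event, either $S$ is missed or there are at least $s_\ell+1$ failures. Either way some $\ell$-cluster is missed, and it is not an input. Hence
$$N/2>\tfrac12\,fail(z_t)\,q_\ell^{s_\ell}\,Nd_\ell .$$
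Substituting the value of $d_\ell$ gives two conclusions.

1. If $S$ is a clause site, then $t(S)$ is not critical for $S$, since $fail(z_{t(S)})=q_\ell$.
2. If $S$ is a literal or variable site and $t$ is critical for $S$, then $fail(z_t)<Nq_\ell$. Thus $z_t$ lies neither in a heavy location of $S$, nor in a site of level $1,\dots,\ell-1$.

For a variable site $S$, every time $t\le t(S)$ is critical. So $z_{t(S)}$ lies in the input of one of the two literals of the variable. Declare that literal false and the other true. Moreover, no literal or clause site is met up to time $t(S)$.

Let $S'$ be a site of this false literal. Then $t(S')>t(S)$, and every time in $(t(S),t(S')]$ is critical for $S'$. So $z_{t(S')}$ lies in the light location of $S'$, and no clause site is met up to time $t(S')$.

If all literals of some clause were false, then all inputs of that clause would be met before its site. This contradicts the first conclusion. ◀

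### 4.3 From Assignments to Policies

▶ **Lemma 14.** *If the formula is satisfiable, then some policy has expected cost at most $49k^7$.*

**Proof.** Fix a satisfying assignment. The policy first selects a point of the anchor. It then runs phases $\ell=L,\dots,1$ until its budget is spent. In phase $\ell$ it goes through the $\ell$-clusters which have no open center, essential ones first, and selects in each until a center opens.

All sites of level below $\ell$ lie in the $\ell$-cluster of the anchor, and all sites of level above $\ell$ have already been hit. So each cluster treated in phase $\ell$ is of one of the following types, and we specify where to select in it.

- *A single location.* Select in that location.
- *A variable site.* Select in the input of its false literal.
- *The switch from a variable to its true literal.* Select in the heavy location.
- *A literal site.* Select in the heavy location if the literal is true and no failure has yet occurred. Otherwise select in the light location.

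No location is exhausted, as each has at least $k$ points. If all phases finish, the cost is at most $1$. Otherwise, let $\mathcal E_\ell$ be the event that $\ell$ is the first unfinished phase. Let $\mathcal E'_\ell\subseteq\mathcal E_\ell$ be the event that in addition an essential $\ell$-cluster is missed.

In $\mathcal E_\ell$, all $(\ell+1)$-clusters are hit, and the open centers lie in distinct $\ell$-clusters. Thus there are at least $s_\ell+1$ failures, and at least $s_\ell+2$ if two $\ell$-clusters are missed.

Each of these failures is either *local*, meaning in a site of level $\ell$, or *foreign*, meaning in a site of higher level. A foreign failure has probability at most $Nq_{\ell+1}=q_\ell/N$. A local failure has probability $q_\ell$, except that when $\ell$ is a true literal, one of them may have probability $Nq_\ell$. Let $\mu=N$ if $\ell$ is a true literal, and $\mu=1$ otherwise.

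A run in $\mathcal E_\ell$ is determined by the times of its foreign failures and the number of failures in each of the at most two sites of level $\ell$. So at most $k^i(k+1)^2$ such runs have exactly $i$ foreign failures. The probability that $\mathcal E_\ell$ occurs with at least $j$ failures, at least $i_0$ of them foreign, is therefore at most
$$\sum_{i\ge i_0}k^i(k+1)^2\mu\,q_\ell^{\,j}N^{-i}\ \le\ 8k^2\mu\,q_\ell^{\,j}\,(k/N)^{i_0}.\tag{6}$$
Taking $j=s_\ell+1$ and $i_0=0$ gives $\Pr[\mathcal E_\ell]\le8k^2/d_\ell$ for every level. We now show that $\Pr[\mathcal E'_\ell]\le16k^3/(Nd_\ell)$.

*Variables and false literals.* Here $\mu=1$, so (6) already gives the bound $8k^2q_\ell^{s_\ell+1}=8k^2/(Nd_\ell)$.

*True literals.* The policy does not select in the input of a true literal until all essential $\ell$-clusters are hit. So two $\ell$-clusters are missed in $\mathcal E'_\ell$, and (6) gives the bound $8k^2Nq_\ell^{s_\ell+2}\le8k^2/(Nd_\ell)$.

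*Clauses.* Consider the switch to this clause from one of its true literals. If there is no foreign failure, then no failure precedes phase $\ell$, so this switch was hit in its heavy location. Its light location is then still missed in $\mathcal E'_\ell$. Thus $\mathcal E'_\ell$ requires either $s_\ell+2$ failures, or $s_\ell+1$ failures including a foreign one. By (6), its probability is at most $8k^2(q_\ell+k/N)/d_\ell\le16k^3/(Nd_\ell)$.

By Observation 12(b), the expected cost is at most
$$1+\sum_{\ell=1}^L\Big(k^3Nd_\ell\Pr[\mathcal E'_\ell]+4k^3d_\ell\Pr[\mathcal E_\ell]\Big)\le1+k(16k^6+32k^5)\le49k^7. \qquad ◀$$

▶ **Theorem 15.** *Fix $0<\varepsilon<1$. For Adaptive Faulty $k$-Median and for Adaptive Faulty $k$-Means on the real line, with coordinates and arbitrary probabilities given as rationals in binary, it is NP-hard to approximate the optimal expected cost within a factor of $n^{1-\varepsilon}$. Moreover, unless P = NP, no deterministic polynomial time policy is an $n^{1-\varepsilon}$-approximation.*

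**Proof.** Choose a perfect square $N$, of size polynomial in $k$, with $N^\varepsilon>98k^8$. The instance has at most $kN$ points and $d_L\le N^{2k^2}$, so it can be constructed in polynomial time. Furthermore,
$$n^{1-\varepsilon}\cdot49k^7\le49k^8N^{1-\varepsilon}<N/2.$$
By Lemma 14 the optimum is at most $49k^7$ if the formula is satisfiable, and by Lemma 13 it is at least $N/2$ otherwise. This proves the first statement.

For the second, run the given policy, report every selection as open, and read off an assignment as in Lemma 13. If the formula is satisfiable then the policy has expected cost less than $N/2$, so this assignment satisfies it. Checking the assignment thus decides satisfiability in polynomial time. ◀
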